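# Optimal multiple-lag variational formulations for the committor and the transition rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The committor is the probability that a system reaches a product state before a reactant state. For reversible dynamics, Lorpaiboon, Weare, and Dinner found a loss on trajectories of $\tau$ steps whose minimizer is the committor and whose minimum is the transition rate. At a trial committor with mean squared error $m$, their rate estimates have a worst-case bias of order $m/\tau$. We construct losses that use the same trajectories and have the same minimizer and minimum, but whose bias is $O(m/\tau^2)$. With $N$ trajectories, sampling noise limits the gain, and the error becomes $(1+o(1))\,m/\tau_*$. The effective lag time $\tau_*$ is explicit and passes from $\tau\log(Nm)/\pi$ to $\tau^2$ as $N$ grows. We prove that no procedure does better, including the constant, and that $\tau_*$ also determines how well a committor can be selected from data. Without detailed balance, we give an exact saddle-point formulation at every lag time and prove that no general minimum principle exists.

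## 1 Introduction

When a system moves between a reactant state $A$ and a product state $B$, its progress is measured by the committor $q(x)$, the probability of arriving in $B$ before $A$ from the state $x$. Transition path theory expresses the transition rate $\Phi$ in terms of $q$ [1]. Both quantities are often needed when the available trajectories are too short to contain whole transition paths.

Variational methods suit this situation. For reversible dynamics, $q$ minimizes the mean squared one-step increment among functions with the correct boundary values [2,3]. Longer increments can be used if trajectories are stopped at $A$ and $B$ [4,5]. Lorpaiboon, Weare, and Dinner [6] built on these ideas to obtain the exact variational committor network (EVCN) loss $\tilde L_\tau$. For every lag time $\tau$ and trial function $u$,

$$\tilde L_\tau(u)\ge\tilde L_\tau(q)=\Phi. \tag{1}$$

They also obtained a tighter upper bound by combining two lag times. Later work removes the boundary conditions from the generator-based principle [7] and compares training objectives [8]; Ref. 9 is a recent review.

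A trained $u$ is never exact, so the value of (1) depends on the size of the gap. For both estimators of Ref. 6, the gap can be of order $m/\tau$, where $m$ is the mean squared error of $u$. Several lag times have also been combined for spectral estimation [10] and for memory corrections [11]. We know of no earlier variational expression that improves the order $m/\tau$, and of no lower bound for this problem. Here we improve the order and determine the best possible error.

Our tools have precedents. Polynomial filters accelerate averages of reversible chains [12], and the moment structure of reversible autocorrelations has been used for inference [13]. Borwein and Erdélyi showed that coefficient constraints reduce the factor $n^2$ in Markov's polynomial inequality to order $n\log n$ [14]. A logarithmic extrapolation range also occurs in the prediction of unseen species [15], and our lower bound follows the duality method of Polyanskiy and Wu [16]. Our saddle-point formula is a multiple-time-step analogue of the nonreversible Dirichlet principle of Doyle and of Gaudillière and Landim [17].

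Section 2 defines the losses and the estimation problems. Section 3 states the results and gives the short proofs, and Section 4 discusses their scope. The longer proofs are in Appendices A to E.

## 2 Methods

We make three contributions.

- We construct losses that satisfy (1) and behave as if the lag time were much longer than the trajectories (Theorem 1).
- We show that these losses are asymptotically optimal among all procedures, for both the rate and the committor (Theorem 2).
- We remove detailed balance by passing to a saddle point, and show that a minimum principle is then impossible (Theorem 3).

Throughout, $X_t$, $t\in\mathbb Z$, is a stationary ergodic Markov chain with stationary distribution $\mu$, and time is measured in steps. The sets $A$ and $B$ are disjoint and have positive probability, and $D=(A\cup B)^{\mathsf c}$. Trial functions belong to $L^2(\mu)$, whose inner product is $\langle\cdot,\cdot\rangle$.

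### 2.1 Committor and transition rate

Let $S_t$ be the first time $s\ge t$, and $\bar S_t$ the last time $s\le t$, at which $X_s\notin D$. Put $y_t=\mathbb 1_B(X_{S_t})$ and $\bar y_t=\mathbb 1_B(X_{\bar S_t})$, and define

$$q(x)=\mathbb E[y_0\mid X_0=x],\qquad q^\dagger(x)=\mathbb E[\bar y_0\mid X_0=x].$$

Thus $1-q^\dagger$ is the backward committor, and $q^\dagger=q$ under detailed balance. We write $\mathrm{MSE}(u)=\langle u-q,u-q\rangle$. The rate $\Phi$ is the mean number of transition paths from $A$ to $B$ per step.

Let $I_j$ indicate that $X_0,\dots,X_j$ all lie in $D$. The killed transition operator $K$ is the contraction with $K^jf(x)=\mathbb E[I_jf(X_j)\mid X_0=x]$ for $j\ge1$. By stationarity and ergodicity,

$$\langle K^jf,K^jf\rangle\le\mathbb E[I_jf(X_j)^2]\to0\qquad(j\to\infty).$$

Hence no power of $K$ fixes a nonzero function.

Under detailed balance, $K$ is self-adjoint. It is nonnegative ($K\ge0$) when the chain is a reversible continuous-time process observed at regular intervals. The mode decomposition of Ref. 6 is written for $K\ge0$.

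### 2.2 Variational loss functions

Let $n_j$ count the transition paths, in either direction, contained in $X_{[0,j]}$. The EVCN loss is $\tilde L_j(u)=\mathbb E[g_j(u)]/j$, where

$$2g_j(u)=I_j\,(u(X_j)-u(X_0))^2+(1-I_j)\big[(u(X_0)-y_0)^2+(u(X_j)-\bar y_j)^2\big]+n_j .$$

This quantity depends only on $X_{[0,j]}$. Appendix A shows, without detailed balance, that

$$\mathbb E[g_j(u)]=j\Phi+\langle u-q^\dagger,(1-K^j)(u-q)\rangle. \tag{2}$$

The reversible case of (2) is due to Ref. 6.

We call a real polynomial $r$ a *filter* if $\deg r\le\tau$, $r(1)=0$, and $r'(1)=-1$. Equivalently, $r(\lambda)=\sum_{j=1}^\tau w_j(1-\lambda^j)$ with $\sum_j jw_j=1$. We write $\|r\|=\sum_j|w_j|$. Under detailed balance, (2) gives

$$L_r(u):=\sum_{j=1}^\tau w_j\,\mathbb E[g_j(u)]=\Phi+\langle u-q,\,r(K)(u-q)\rangle. \tag{3}$$

We call $L_r$ *exact* if $L_r(u)\ge\Phi$ for all $u$, with equality only at $u=q$. Since 1 is not an eigenvalue of $K$, this holds whenever $r>0$ on the rest of the spectrum.

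The two-lag estimator of Ref. 6 has the filter $(\lambda^{\tau_1}-\lambda^{\tau_2})/(\tau_2-\tau_1)$, where $0\le\tau_1<\tau_2\le\tau$. The EVCN loss is the case $\tau_1=0$. On $[0,1]$, each of these filters is at least $(1-\lambda)\lambda^{\tau-1}$. If $u-q$ is an eigenfunction with eigenvalue $1-1/\tau$, all of these estimators therefore have bias at least $\mathrm{MSE}(u)/(e\tau)$.

### 2.3 Effective lag time

For $0<c\le1$, define

$$b(c)=2\int_0^{\arcsin c}\sqrt{\frac{c}{\sin y}-1}\;dy=2c\int_0^1\sqrt{\frac{1-x}{x(1-c^2x^2)}}\;dx. \tag{4}$$

The second form shows that $b(c)/c$ increases from $\pi$ to $b(1)=4\log(1+\sqrt2)\approx3.53$. Given $\Lambda>0$, which will be the logarithm of an effective sample size, set

$$\tau_*=c\,\tau^2,\qquad\text{where}\quad b(c)=\min\{\Lambda/\tau,\ b(1)\}. \tag{5}$$

Then $\tau_*\sim\tau\Lambda/\pi$ as $\Lambda/\tau\to0$, and $\tau_*=\tau^2$ when $\Lambda\ge b(1)\tau$. In all cases,

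$$\min\{\tau,\Lambda/b(1)\}\le\tau_*/\tau\le\min\{\tau,\Lambda/\pi\}. \tag{6}$$

### 2.4 Estimation from finite data

The data are $N$ independent stationary segments $X_{[0,\tau]}$. A *procedure* is any rule, possibly randomized, that uses these segments, the state space, the sets $A$ and $B$, and the supplied trial functions. It is not given $\mu$ or the transition probabilities.

Fix $\alpha\in(0,1/2)$ and $\kappa\ge18$, and let $0<m\le1/30$. We consider all reversible chains with $K\ge0$ and all trial functions that satisfy

$$\operatorname{Var}g_j(u)\le\kappa m,\qquad1\le j\le\tau. \tag{7}$$

This is the natural scale when the bias matters, that is, when $\tau\Phi\lesssim m$. For example, if $0\le u\le1$ and a segment contains at most one transition, then $\operatorname{Var}g_j\le\frac32\mathbb E g_j\le\frac32(\tau\Phi+\mathrm{MSE}(u))$.

*Rate problem.* One trial function with $\mathrm{MSE}(u)\le m$ is supplied. A procedure must return an interval of fixed length that contains $\Phi$ with probability at least $1-\alpha$ in every instance. Let $W$ be the infimum of the achievable lengths.

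*Committor problem.* A fixed number of trial functions, at least two, is supplied, and one of them has MSE at most $m$. The chain satisfies $K\le1-1/\sigma$, so $\sigma$ bounds the decay times in $D$. Let $Q$ be the infimum of the factors $Q'$ for which some procedure selects a trial function with MSE at most $Q'm$, with probability at least $1-\alpha$ in every instance.

## 3 Results

### 3.1 Exact losses with long effective lag times

Let $T_n$ be the Chebyshev polynomial, and let $\varphi_n(x)=(1-T_n(x))/(n^2(1-x))$ be the Fejér polynomial, of degree $n-1$.

**Theorem 1.** *Assume detailed balance.*

*(a) Let $k\ge1$, let $h$ be odd with $kh\le\tau$, and put $\tau_{k,h}=hk(k+2)/6$. Then $r(\lambda)=(1-\varphi_{k+1}(\lambda^h))/\tau_{k,h}$ is a filter, and*

$$\frac1{3\tau_{k,h}+(1-\lambda)^{-1}}\le r(\lambda)\le\frac1{\tau_{k,h}}\quad(-1\le\lambda<1),\qquad\|r\|\le\frac{3^k}{\tau_{k,h}}. \tag{8}$$

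*The loss $L_r$ is exact. In particular, for $k=\tau$ and $h=1$,*

$$\Phi\le L_r(u)\le\Phi+\frac{6\,\mathrm{MSE}(u)}{\tau(\tau+2)}.$$

*(b) For each $\theta\in(0,1)$ there is a constant $C$ such that, for all $\tau\ge1$ and $\Lambda\ge C$, some filter satisfies*

$$\min\Big\{(1-\theta)(1-\lambda),\frac1{C\tau_*}\Big\}\le r(\lambda)\le\frac{1+\theta}{\tau_*}\quad(0\le\lambda\le1),\qquad\|r\|\le\frac{\theta e^{\Lambda/2}}{\tau_*}. \tag{9}$$

*If $K\ge0$, the loss $L_r$ is exact and $L_r(u)\le\Phi+(1+\theta)\mathrm{MSE}(u)/\tau_*$. If $\tau\ge C\Lambda$, then (9) can be achieved on $[-1,1]$, and $K\ge0$ is not needed.*

The weights do not depend on the dynamics or on $u$. Finding weights that satisfy (9) is a semi-infinite linear program. The statements about $L_r$ follow from (3) and the bounds on $r$. We prove (a) here and (b) in Appendix C.

*Proof of (a).* Put $n=k+1$, $a=(n^2-1)/6$, and $x=\cos2y$ with $0<y\le\pi/2$. Then $\varphi_n(x)=\sin^2(ny)/(n^2\sin^2y)$. Thus $\varphi_n\ge0$, $\varphi_n(1)=1$, and $\varphi_n'(1)=a$. This shows that $r$ is a filter and gives the upper bound.

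For the lower bound we use

$$n^2\csc^2(ny)-\csc^2y=\sum_{j=1}^{n-1}\csc^2(y+j\pi/n)\ge2a .$$

For $|y|<\pi/n$, the inequality holds because the sum is even and convex and equals $2a$ at zero. For $\pi/n\le y\le\pi/2$, we have $\sin y\ge2/n$, so the left side is at least $3n^2/4$.

Rearranging gives $\varphi_n(x)\le1/(1+a(1-x))$, and hence

$$1/r(\lambda)\le\tau_{k,h}+h/(1-\lambda^h).$$

Next, $h/(1-\lambda^h)\le h+(1-\lambda)^{-1}$. For $\lambda\ge0$, this follows from $\lambda^h\le1/(1+h(1-\lambda))$. For $\lambda<0$, it holds because $h$ is odd. Since $h\le2\tau_{k,h}$, the lower bound follows.

Finally, $\varphi_n=n^{-2}\big(n+2\sum_{j=1}^{n-1}(n-j)T_j\big)$ is a convex combination of $T_0,\dots,T_k$. The recurrence $T_{j+1}=2xT_j-T_{j-1}$ bounds the sum of the absolute coefficients of $T_j$ by $3^j$. This gives the bound on $\|r\|$. ∎

### 3.2 Transition rate and committor

The large weights in Theorem 1 amplify sampling noise. The next result shows that (9) balances bias and noise optimally, and that no other use of the data does better.

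**Theorem 2.** *Put $\Lambda=\log(Nm)$. As $\Lambda\to\infty$, uniformly in $\tau$ and $m$,*

$$W=(1+o(1))\,\frac m{\tau_*}. \tag{10}$$

*If also $\sigma/\tau_*\to\infty$ and $m\sigma/\tau_*\le1/5$, then*

$$Q=(1+o(1))\,\frac\sigma{\tau_*}. \tag{11}$$

*Both values are attained by the losses of Theorem 1(b). If $\Lambda=o(\tau)$, both formulas also hold over all reversible chains.*

*Proof of the upper bounds.* Take a filter that satisfies (9), and let $\hat L_r$ be the sample average corresponding to $L_r$. By (7) and Minkowski's inequality, its standard deviation is at most

$$\|r\|\sqrt{\kappa m/N}\le\theta\sqrt\kappa\;m/\tau_*.$$

By Chebyshev's inequality and a union bound, with probability at least $1-\alpha$, every supplied trial function satisfies $|\hat L_r-L_r|\le s$. Here $s=O(\theta)m/\tau_*$ is deterministic.

On this event, the interval $[\hat L_r(u)-s-(1+\theta)m/\tau_*,\ \hat L_r(u)+s]$ contains $\Phi$. For the committor, select the trial function $u'$ with the smallest $\hat L_r$. Once $\sigma\ge C\tau_*$, we have $r\ge(1-\theta)/\sigma$ on the spectrum of $K$. Hence

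$$(1-\theta)\,\mathrm{MSE}(u')/\sigma\le L_r(u')-\Phi\le(1+\theta)m/\tau_*+2s .$$

Letting $\theta\to0$ proves both upper bounds. ∎

The lower bounds are proved in Appendices D and E. For comparison, the same argument applied to the EVCN loss gives the selection factor $\sigma/\tau$ in place of (11).

### 3.3 Dynamics without detailed balance

Let $\hat u$ equal $u$ on $D$ and $\mathbb 1_B$ elsewhere. For a second trial function $z$, define

$$\begin{aligned}\mathcal S_\tau(u,z)=\tilde L_\tau(u)+\frac1\tau\mathbb E\big[&z(X_0)\big(u(X_0)-\hat u(X_{\tau\wedge S_0})\big)-z(X_\tau)\big(u(X_\tau)-\hat u(X_{0\vee\bar S_\tau})\big)\\&-z(X_0)^2+I_\tau z(X_0)z(X_\tau)\big].\end{aligned}$$

This is again an average over single segments. We call the set $A$, $B$, or $D$ that contains a state its *label*.

**Theorem 3.** *Do not assume detailed balance.*

*(a) Put $u_*=(q^\dagger+q)/2$ and $z_*=(q^\dagger-q)/2$. For every $\tau\ge1$ and all $u,z$,*

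$$\mathcal S_\tau(u_*,z)\le\Phi\le\mathcal S_\tau(u,z_*),$$

*with equality only at $z=z_*$ and $u=u_*$, respectively. Thus $\Phi=\min_u\sup_z\mathcal S_\tau(u,z)$.*

*(b) Fix $\tau$. Let $\mathcal F$ be any functional of the joint law, along $X_{[0,\tau]}$, of the labels and the values of any number of trial functions. There is a finite irreducible chain for which the infimum of $\mathcal F$ over the trial functions differs from $\Phi$.*

*(c) Allow all chains in the rate problem, and suppose that $u$ is within mean squared distance $m$ of both $q$ and $q^\dagger$. Then $|\tilde L_\tau(u)-\Phi|\le2m/\tau$, and $W\ge m/(e\tau)$ for every $N$.*

*Proof of (a).* Appendix A shows that

$$\mathcal S_\tau(u,z)=\Phi+\tau^{-1}\langle u+z-q^\dagger,(1-K^\tau)(u-z-q)\rangle. \tag{12}$$

Adding $f$ to $u_*$ therefore raises the value by $\tau^{-1}\langle f,(1-K^\tau)f\rangle$. Adding $f$ to $z_*$ lowers it by the same amount. This amount is positive for $f\ne0$, because $K^\tau$ is a contraction that fixes no nonzero function. ∎

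The first claim in (c) follows from (2). The remaining claims are proved in Appendix E.

### 3.4 Summary

Under detailed balance, the exact variational principle can be kept while the time scale in its worst-case error is raised from $\tau$ to $\tau_*$. No procedure raises it further. Without detailed balance, a saddle point still yields the rate and both committors, but the order $m/\tau$ cannot be improved.

## 4 Discussion & Conclusions

We have strengthened the variational formulation of Ref. 6 by combining its losses with signed weights. The gain comes from the real spectrum of $K$, which allows a polynomial of degree $\tau$ to resolve decay times of order $\tau^2$. Finite data restrict the size of the coefficients, and (5) gives the exact asymptotic cost of that restriction.

The results have limits. The full quadratic gain requires a sample size exponential in $\tau$, so for finely sampled trajectories the relevant gain is the factor $\log(Nm)/\pi$. Theorem 2 is asymptotic, and we have not tested the losses on molecular data. It also concerns the worst case: smoothness of the dynamics may permit better estimates, and the two-lag estimator is already exponentially accurate when $\tau\gg\sigma$. If $K$ has negative spectrum and $\Lambda$ is not $o(\tau)$, Theorem 1(a) matches the lower bounds only up to a constant factor.

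Ref. 6 asks for a method that joins the variational approach with methods that allow irreversible dynamics and nonequilibrium data. Theorem 3 answers part of this question. For general stationary dynamics, the rate is the saddle value of a single-trajectory loss and cannot be the minimum of one. We do not address unknown nonequilibrium initial distributions.

## Appendix A: Derivation of the error identities

Put $\zeta_t=u(X_t)-y_t$ and $\bar\zeta_t=u(X_t)-\bar y_t$. Let $\tilde n_j$ count the transition paths, in either direction, that end at one of the times $1,\dots,j$. Then

$$\mathbb E\tilde n_j=2j\Phi,\qquad\tilde n_j=n_j+(1-I_j)(\zeta_0-\bar\zeta_0)^2.$$

When $I_j=1$, we have $u(X_j)-u(X_0)=\zeta_j-\zeta_0=\bar\zeta_j-\bar\zeta_0$. Checking the cases $I_j=0$ and $I_j=1$ gives

$$2g_j(u)=\tilde n_j+\bar\zeta_j^2-\bar\zeta_0^2+2\bar\zeta_0(\zeta_0-I_j\zeta_j).$$

The two squares have equal means. Given $X_0$, the factors $\bar\zeta_0$ and $\zeta_0-I_j\zeta_j$ are independent, with conditional means $u-q^\dagger$ and $(1-K^j)(u-q)$. This proves (2).

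For (12), observe that

$$u(X_0)-\hat u(X_{\tau\wedge S_0})=\zeta_0-I_\tau\zeta_\tau,\qquad u(X_\tau)-\hat u(X_{0\vee\bar S_\tau})=\bar\zeta_\tau-I_\tau\bar\zeta_0 .$$

With $G=1-K^\tau$, the expectation in the definition of $\mathcal S_\tau$ is therefore

$$\langle z,G(u-q)\rangle-\langle u-q^\dagger,Gz\rangle-\langle z,Gz\rangle.$$

Adding (2) gives (12).

## Appendix B: The extremal function

Both sides of Theorem 2 rest on a function that describes the growth of polynomials bounded on $[0,1]$ and on the unit circle.

**Lemma 1.** *For $0<c\le1$ there is a continuous subharmonic function $V\ge0$ on $\mathbb C$, symmetric under conjugation, with the following properties.*

1. *$V=0$ on $[0,1]$, and $V=\log|\lambda|+O(1)$ at infinity. If $c<1$, then $V\le b(c)/2$ on the unit circle.*
2. *For $|\lambda-1|\le c/2$, we have $V=|\operatorname{Re}H|$, where $H=2\sqrt{c(\lambda-1)}\,a(\lambda)$. The function $a$ is analytic, is real on the real axis, and equals $1+O(|\lambda-1|/c)$ uniformly in $c$.*
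3. *Let $G$ be a polynomial of degree at most $n$ with $|G|\le1$ on $[0,1]$. If $c<1$, suppose also that $|G|\le e^{nb(c)/2}$ on the unit circle. Then $\log|G|\le nV$ everywhere.*

*Proof.* For $c=1$, take the Green function of $[0,1]$, which is $\operatorname{Re}\int_1^\lambda d\lambda/\sqrt{\lambda(\lambda-1)}$.

For $c<1$, put $\phi_0=2\arcsin c$ and $\Gamma=\{e^{i\phi}:\phi_0\le|\phi|\le\pi\}$. The zeros of $(\lambda-1)^2+4c^2\lambda$ are the endpoints of $\Gamma$. Let $R$ be the square root of this polynomial that is analytic off $\Gamma$ and asymptotic to $\lambda$. It is positive on $(-1,\infty)$. The function

$$\frac{R+\lambda-1}{2\lambda}=\frac{2c^2}{R+1-\lambda}$$

is analytic and has no zeros on the complement of $\Gamma$ in the Riemann sphere. That domain is simply connected, so the function has a square root $Y$ with $Y(\infty)=1$. We have $Y>0$ on $(-1,\infty)$ and $Y(1)=\sqrt c$. Off $[0,1]\cup\Gamma$, define

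$$t=Y\sqrt{\frac\lambda{\lambda-1}},\qquad H(\lambda)=\int_1^\lambda t\,\frac{d\lambda}\lambda,\qquad V=\operatorname{Re}H,$$

with $t(\infty)=1$. Then $2t^2-1=R/(\lambda-1)$, so

$$(2t^2-1)^2=1+\frac{4c^2\lambda}{(\lambda-1)^2}. \tag{13}$$

At $\lambda=e^{i\phi}$, the right side is $1-c^2/\sin^2(\phi/2)$.

*Boundary values.* By (13), $t$ is real on both sides of $\Gamma$. It is imaginary on both sides of $(0,1)$. Hence $dH$ is imaginary along both slits. It follows that $V$ is single valued, continuous, and constant on each slit, with value zero on $[0,1]$.

For $0<\phi<\phi_0$, (13) gives $\operatorname{Re}t^2=1/2$ and $|t^2|=c/(2\sin(\phi/2))$. Therefore

$$\Big|\frac{d}{d\phi}V(e^{i\phi})\Big|=|\operatorname{Im}t|=\frac12\sqrt{\frac c{\sin(\phi/2)}-1}.$$

The derivative does not vanish, and it is positive near zero because $H\sim2\sqrt{c(\lambda-1)}$. So $V$ increases along this arc to the value $b(c)/2$, which it takes on $\Gamma$. Together with $t=1+O(1/\lambda)$, this proves property 1.

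*Subharmonicity.* The minimum principle gives $V\ge0$, so the submean inequality holds at points of $[0,1]$. For $|\lambda|>1$, the function $\lambda/(\lambda-1)^2$ omits $(-\infty,-1/4]$. By (13) and continuity from infinity, $\operatorname{Re}t^2>1/2$ and $\operatorname{Re}t>0$ there.

The outer boundary value of $t$ on $\Gamma$ thus satisfies $t_+\ge1/\sqrt2$. Because $R$ changes sign across $\Gamma$, the inner value satisfies $t_-^2=1-t_+^2\le1/2$. The radial derivative of $V$ therefore jumps by $t_+-t_-\ge0$, so $V$ is subharmonic across $\Gamma$. The two endpoints are removable by continuity.

*Properties 2 and 3.* For $|\lambda-1|\le c/2$, we have $R=2c\,[\lambda+((\lambda-1)/2c)^2]^{1/2}$. Hence $Y=\sqrt c\,(1+O(|\lambda-1|/c))$, and integration gives property 2. For property 3, the function $\log|G|-nV$ is subharmonic off the slits, bounded above at infinity, and nonpositive on the slits. The maximum principle applies. ∎

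## Appendix C: Construction of the optimal filters

We use Hörmander's theorem [18, Theorem 4.4.2]. If $\psi$ is subharmonic on $\mathbb C$ and $\int|f|^2e^{-\psi}<\infty$, then $\bar\partial v=f$ has a solution with

$$\int|v|^2e^{-\psi}(1+|\lambda|^2)^{-2}\le\int|f|^2e^{-\psi}.$$

We apply it in the standard way, cutting off a local analytic function and correcting the result to a polynomial.

**Lemma 2.** *Fix $c,\gamma\in(0,1)$. For all large $n$ there is a real polynomial $p_n$ with $p_n(1)=1$ such that $\tilde r_n=(1-\lambda)p_n^2$ satisfies*

$$\deg\tilde r_n\le(1+4\gamma)n,\qquad\max_{[0,1]}\tilde r_n\le\frac{1+o(1)}{cn^2},\qquad\|\tilde r_n\|\le e^{n(b(c)+4\gamma)/2}.$$

*Moreover, $p_n(\lambda)\ge1-n^2(1-\lambda)-o(1)$ uniformly for $0\le n^2(1-\lambda)\le1$.*

*Proof.* Constants may depend on $c$ and $\gamma$. On $|\lambda-1|\le c/2$, the function

$$F_n(\lambda)=\frac{\sinh(nH/2)}{n\sqrt{c(\lambda-1)}}=\frac{\sin\big(n\sqrt{c(1-\lambda)}\,a(\lambda)\big)}{n\sqrt{c(1-\lambda)}}$$

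is analytic, with $F_n(1)=1$ and $F_n=O(e^{nV/2})$. Let $0\le\chi\le1$ be a smooth function of $|\lambda-1|$ that is supported inside this disc and equals one for $|\lambda-1|\le c/4$. Put

$$U=V+\gamma\log(1+|\lambda-1|^2),\qquad4\varepsilon=\gamma\log(1+c^2/16).$$

Then $U$ is subharmonic and $F_n\bar\partial\chi=O(e^{nU/2-2\varepsilon n})$. Hörmander's theorem with $\psi=nU$ gives $v$ such that

$$\bar\partial v=F_n\bar\partial\chi,\qquad\int|v|^2e^{-nU}(1+|\lambda|^2)^{-2}=O(e^{-4\varepsilon n}).$$

The function $P=\chi F_n-v$ is entire. Since $U=(1+2\gamma)\log|\lambda|+O(1)$ at infinity, the finiteness of the integral makes $P$ a polynomial with $2\deg P<(1+2\gamma)n+2$.

Choose a fixed radius so small that $U$ varies by at most $\varepsilon$ on each disc of that radius centered in $|\lambda|\le1$. The Cauchy–Pompeiu formula bounds $|v|$ at the center by a constant times $\|v\|_{L^2}+\sup|\bar\partial v|$, both taken over the disc. Hence

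$$v(\lambda)=O(e^{nU(\lambda)/2-\varepsilon n}),\qquad|\lambda|\le1.$$

Averaging $P(\lambda)$ with $\overline{P(\bar\lambda)}$ preserves this bound, so we may take $P$ real.

Set $d=\lceil\gamma n/2\rceil$ and $p_n=\lambda^dP/P(1)$. On $[0,1]$ we have $\lambda(1+(1-\lambda)^2)\le1$, so $\lambda^de^{nU/2}\le1$. It follows that

$$p_n=\lambda^d\chi F_n+O(e^{-\varepsilon n})\quad\text{on }[0,1].$$

The sine formula for $F_n$ now gives the bound on $\max\tilde r_n$ and the bound on $p_n$ near 1. The degree of $\tilde r_n$ is at most $(1+3\gamma)n+5$. On the unit circle, $|\tilde r_n|=O(e^{n(b(c)/2+\gamma\log5)})$. Since $\log5<2$, Cauchy's estimate gives the bound on $\|\tilde r_n\|$. ∎

*Proof of Theorem 1(b).* If no constant $C$ worked, there would be a sequence of counterexamples with $C\to\infty$, and hence with $\Lambda\to\infty$. Pass to a subsequence on which the number $c$ in (5) tends to a limit $c_\infty$, and on which $\tau$ is constant or tends to infinity. Counterexamples to the last sentence of the theorem have $c_\infty=0$. It suffices to construct filters for the late terms of this subsequence with one fixed constant.

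Fix a small $\vartheta>0$. We first construct a filter $r_0$ such that

$$0\le r_0\le\frac{1+O(\vartheta)}{\tau_*}\ \text{ on }[0,1],\qquad\tau_*\|r_0\|=o(e^{\Lambda/2}), \tag{14}$$

and, for some fixed $\delta>0$,

$$r_0(\lambda)\ge(1-\vartheta)(1-\lambda)\quad\text{when }0\le\tau_*(1-\lambda)\le\delta. \tag{15}$$

The constants in $O(\vartheta)$ are absolute.

If $\tau$ is constant, then eventually $\tau_*=\tau^2$. The fixed polynomial $r_0=(1-T_\tau(2\lambda-1))/(2\tau^2)$ then works.

If $\tau\to\infty$, we apply Lemma 2 with parameters $c'$ and $\gamma\le\vartheta$, and set $r_0(\lambda)=\tilde r_n(\lambda^h)/h$. There are two cases.

- If $c_\infty>0$, take $c'=(1-\vartheta)c_\infty$ and choose $\gamma$ with $b(c')+4\gamma<b(c_\infty)$. Put $h=1$ and $n=\lfloor\tau/(1+4\gamma)\rfloor$.
- If $c_\infty=0$, choose $c'$ and $\gamma$ with $b(c')+4\gamma<(1+\vartheta)\pi c'$. Put $n=\lfloor\Lambda/((1+\vartheta)\pi c')\rfloor$, and let $h$ be the largest even integer at most $\tau/((1+4\gamma)n)$. Here $h\to\infty$.

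In both cases, $\deg r_0\le\tau$, $n\to\infty$, $n=O(\Lambda)$, and

$$hc'n^2=(1+O(\vartheta))\tau_*,\qquad\limsup\frac{n(b(c')+4\gamma)}\Lambda<1.$$

Lemma 2 gives (14). In the range of (15), $h(1-\lambda)\to0$ and $n^2(1-\lambda^h)=O(\delta/c')$. So (15) holds for small $\delta$. When $c_\infty=0$, (14) holds on $[-1,1]$ because $h$ is even.

Now let $r_1$ be the filter of Theorem 1(a) with $k=\min\{\tau,\lfloor\Lambda/3\rfloor\}$ and the largest odd $h_1\le\tau/k$. Then $k\tau/18\le\tau_{k,h_1}\le k\tau/2$. By (6), $\tau_*/18\le\tau_{k,h_1}\le\tau_*$ for large $\Lambda$. By (8),

$$0\le r_1\le18/\tau_*,\qquad\tau_*\|r_1\|=o(e^{\Lambda/2}),$$

and $r_1\ge1/((3+1/\delta)\tau_*)$ wherever $\tau_*(1-\lambda)\ge\delta$. The mixture $r=(1-\vartheta)r_0+\vartheta r_1$ satisfies (9) when $\vartheta$ is a small enough multiple of $\theta$. ∎

## Appendix D: Mode distributions that are hard to distinguish

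For measures $\xi_0,\xi_1$ on $[0,1]$, put

$$d_0=\int(1-\lambda)\,d(\xi_1-\xi_0),\qquad d_j=\int(1-\lambda)^2\lambda^{j-1}\,d(\xi_1-\xi_0)\quad(1\le j<\tau).$$

In Appendix E, $d_0$ measures a difference of rates, while the other $d_j$ measure differences that are visible in the data.

**Lemma 3.** *Let $\Lambda\to\infty$ and $M=\Lambda e^{\Lambda/2}$. There are finitely supported nonnegative measures $\xi_0,\xi_1$ on $[0,1)$ such that, uniformly in $\tau$,*

$$\int d\xi_i\le1,\qquad\int(1-\lambda)\,d\xi_i\le\frac1\tau,\qquad|d_j|\le\frac1{M\tau^2}\ \ (1\le j<\tau),\qquad\frac{1-o(1)}{\tau_*}\le d_0\le\frac1{\tau_*}.$$

*Proof.* The last upper bound can be arranged by scaling both measures down. By passing to subsequences, we may assume that $\tau$ is constant or tends to infinity.

*Constant $\tau$.* Eventually $\tau_*=\tau^2$. Let $\lambda_i=(1+\cos(i\pi/\tau))/2$. Put $\nu_i=2/\tau^2$ for $1\le i<\tau$ and $\nu_\tau=1/\tau^2$. Discrete orthogonality of cosines gives

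$$\sum_{i=1}^\tau(-1)^{i+1}\nu_iP(\lambda_i)=P(1)/\tau^2\qquad(\deg P<\tau).$$

Place the mass $\nu_i/(1-\lambda_i)$ at $\lambda_i$, in $\xi_1$ for odd $i$ and in $\xi_0$ for even $i$. Then $d_0=1/\tau^2$, and the other $d_j$ vanish. The integrals of $1-\lambda$ against $\xi_1$ and $\xi_0$ are $1/\tau$ and $(\tau-1)/\tau^2$. Taking $P=\varphi_\tau(2\lambda-1)$ shows that $\xi_1$ has mass one. The atoms decrease with $i$, so $\xi_0$ has mass at most one.

*Growing $\tau$.* Put $\omega(\lambda)=1+\tau|1-\lambda|$. Let $\Delta$ be the maximum of $d_0$ subject to $\int\omega\,d\xi_i\le1$ and $|d_j|\le1/(M\tau^2)$ for $1\le j<\tau$. The first constraint implies the first two bounds of the lemma. Atoms at 1 contribute nothing and can be removed.

Under the first constraint, the vectors $(d_0,\dots,d_{\tau-1})$ from finitely supported measures form a compact convex set. Zero is strictly feasible for the remaining constraints. Lagrange duality therefore gives multipliers $\ell_j$ such that

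$$\beta_++\beta_-+\frac{\sum_j|\ell_j|}{M\tau^2}\le\Delta,$$

where

$$r(\lambda)=(1-\lambda)-\sum_{j=1}^{\tau-1}\ell_j(1-\lambda)^2\lambda^{j-1},\qquad\beta_\pm=\max_{[0,1]}(\pm r/\omega)\ge0 .$$

Suppose that $\tau_*\Delta\le1-\theta$ along a sequence, for some $\theta>0$. Put $f=\tau_*r$. Then $|f|\le\omega$ on $[0,1]$. Since $\tau_*\le\tau\Lambda$ and $\tau_*\sum_j|\ell_j|\le M\tau^2$, we also have $|f|\le M\omega^2$ on the unit circle.

Fix $\gamma>0$, and let $\chi$ be the average of the powers $\lambda^i$ with $0\le i<\lceil\gamma\tau\rceil$. On the closed unit disc, $|\chi|\le1$ and $\omega|\chi|\le C_\gamma:=1+2/\gamma$.

The polynomial $G=f\chi^2/C_\gamma^2$ has degree at most $n=(1+2\gamma)\tau$. It is bounded by 1 on $[0,1]$ and by $M$ on the circle. Take $c$ from (5). If $c<1$, then $nb(c)/2=(1+2\gamma)\Lambda/2\ge\log M$ for large $\Lambda$. Lemma 1 thus gives $\log|G|\le nV$ in all cases.

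Substitute $\lambda=1-x^2/(4\tau_*)$, with $x$ in a compact subset of $\mathbb C$. By (6), $c\tau\to\infty$. Hence $\chi\to1$, $\omega\to1$, and $|\lambda-1|/c\to0$. Property 2 of Lemma 1 gives

$$\big|f\big(1-x^2/(4\tau_*)\big)\big|\le(1+o(1))\,C_\gamma^2\,e^{(1+2\gamma)|x|}.$$

By Montel's theorem, a subsequence converges locally uniformly to an entire function $\psi(x)$ of exponential type at most $1+2\gamma$. Since $r'(1)=-1$, we have $\psi''(0)=1/2$. Since $\tau_*(\beta_++\beta_-)\le1-\theta$, the values of $\psi$ on $\mathbb R$ lie in an interval of length $1-\theta$.

Bernstein's inequality [19, Theorem 11.1.2] states that an entire function of exponential type at most $s$, bounded on $\mathbb R$, satisfies $\sup_{\mathbb R}|\psi'|\le s\sup_{\mathbb R}|\psi|$. Subtract the midpoint of the interval from $\psi$ and apply this inequality twice. The result is

$$1/2\le(1+2\gamma)^2(1-\theta)/2,$$

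which is false for small $\gamma$. Hence $\liminf\tau_*\Delta\ge1$. ∎

## Appendix E: Lower bounds for arbitrary procedures

### E.1 Reduction to labels

We use pairs of finite chains in which $A$ and $B$ are single states. The trial functions are constant on $D$, take values in $[0,1]$, and equal $\mathbb 1_B$ off $D$.

Replace $D$ by a large set of names, divided uniformly at random into equal blocks, one for each original state in $D$. Use the same set of names for both chains. At each time spent in $D$, draw a fresh name from the block of the current state.

For each partition, this gives a Markov chain with the same rate, mean squared errors, and laws of $g_j$. Detailed balance and the nonzero spectrum of $K$ are preserved. The trial functions do not depend on the partition.

As the blocks grow, the probability that a name repeats in the data tends to zero. Given the original paths and no repeats, the names form a uniform sample without replacement, by symmetry. So the total variation distance between the two laws of the data, averaged over partitions, is at most the distance between the laws of the labels plus an arbitrarily small amount.

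A procedure that succeeds with probability $1-\alpha$ in every instance also does so after averaging. Consequently, if no output is successful for both chains, the two laws of the $N$ label sequences must be at total variation distance at least $1-2\alpha$.

### E.2 Trap models

In a *trap model*, each state $i\in D$ has a stationary mass $\rho_i$, a holding probability $\lambda_i\in[0,1)$, and a committor $q_i$. Write $q_i^B=q_i$ and $q_i^A=1-q_i$.

The chain moves from $i$ to $s\in\{A,B\}$ with probability $(1-\lambda_i)q_i^s$. It moves from $s$ to $i$ with probability $\rho_i(1-\lambda_i)q_i^s/\mu(s)$, where $\mu(s)=(1-\sum_i\rho_i)/2$. Otherwise it stays in place. With $J=\sum_i\rho_i(1-\lambda_i)$, we require

$$\sum_i\rho_i\le\frac13,\qquad\sum_i\rho_i(1-\lambda_i)q_i=\frac J2,\qquad\tau J\le9m. \tag{16}$$

The chain is reversible, and $K$ is diagonal and nonnegative. The rate is $\Phi=\sum_i\rho_i(1-\lambda_i)q_i(1-q_i)$. Each model below contains a trap with $q_i=1/2$, which makes it irreducible.

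We first verify (7). Let $Z$ count the entries into $D$ during the segment, and let $Z_0$ indicate that the segment starts in $D$ and leaves it. Then $0\le g_j\le(Z_0+Z)/2$ and $\mathbb EZ_0\le\tau J$. Each step is an entry with conditional probability at most $3J/2$. Hence

$$\mathbb Eg_j^2\le\tfrac12\big(\tau J+\tfrac32\tau J+\tfrac94\tau^2J^2\big)\le2\tau J\le18m .$$

Next, generate a label sequence piece by piece, ending each piece at the next visit to $A\cup B$ or at time $\tau$. Define

$$f_s(k)=\sum_i\rho_i(1-\lambda_i)\lambda_i^{k-1}q_i^s,\qquad f_{ss'}(k)=\sum_i\rho_i(1-\lambda_i)^2\lambda_i^{k-1}q_i^sq_i^{s'}.$$

An initial run of $k\le\tau$ labels $D$ followed by $s$ has probability $f_s(k)$. From $s$, a run of length $k$ that reaches the end of the segment has probability $f_s(k)/\mu(s)$. A run of length $k<\tau$ from $s$ to $s'$ has probability $f_{ss'}(k)/\mu(s)$. By (16), the probabilities of all other pieces depend only on the $\rho_i$ and $\lambda_i$.

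Consider two models with the same $\rho_i$ and $\lambda_i$. Suppose that both contain the *background trap* $(\rho,\lambda,q)=(\gamma m,\,1-1/\tau,\,1/2)$, where $\gamma\in(0,1)$ is fixed. Suppose also that

$$|f_s^1(k)-f_s^0(k)|\le\frac{2m}{M\tau}\ \ (k\le\tau),\qquad|f_{ss'}^1(k)-f_{ss'}^0(k)|\le\frac{2m}{M\tau^2}\ \ (k<\tau). \tag{17}$$

The background trap gives $f_s\ge\gamma m/(2e\tau)$ and $f_{ss'}\ge\gamma m/(4e\tau^2)$. The probabilities of the three kinds of run therefore differ by a relative amount at most $\beta=8e/(\gamma M)$.

Apply the chain rule for relative entropy, and bound each conditional relative entropy by the $\chi^2$ divergence. The relative entropy of one label sequence is then at most $\beta^2$ times the expected number of such runs. Each such run has an entry or an exit in the segment, so this expectation is at most $2\tau J$.

For $N$ sequences, the relative entropy is at most $18Nm\beta^2=O(\Lambda^{-2})$. By Pinsker's inequality, the total variation distance tends to zero.

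### E.3 Transition rate

Take $\xi_0,\xi_1$ from Lemma 3. For each atom of $\xi_i$, with position $\lambda$ and weight $\nu$, create two traps with holding probability $\lambda$ and mass $2m\nu$ each. In model $i$, give them the committors 0 and 1. In model $1-i$, give both the committor $1/2$. Add the background trap, and let $u=1/2$ on $D$.

Conditions (16) hold, and in model $i$ we have $\mathrm{MSE}(u)=m\int d\xi_i\le m$. The values $f_s(k)$ agree, and the values $f_{ss'}(k)$ differ by $\pm md_k$. So (17) holds.

The two rates differ by $md_0$, and a shorter interval cannot contain both. Sections E.1 and E.2 give

$$W\ge md_0=(1-o(1))\,m/\tau_*.$$

This completes the proof of (10). ∎

### E.4 Committor

Put $\lambda_*=1-1/\sigma$ and $m'=(1-\gamma)m$. For each atom $(\lambda,\nu)$ of $\xi_0$ or $\xi_1$, create one trap with holding probability $\lambda_*\lambda$ and mass

$$m'\nu\,\frac{1-\lambda}{1-\lambda_*\lambda}\le m'\nu.$$

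Add a slow trap with holding probability $\lambda_*$ and mass $m'd_0\sigma$, and add the background trap. Eventually $\sigma\ge\tau_*\ge\tau$, so $K\le\lambda_*$.

In model 1, set $q=1$ on the slow trap and on the traps from $\xi_0$, and set $q=0$ on the traps from $\xi_1$. Model 0 replaces each $q_i$ by $1-q_i$. In model 1, for $0\le k<\tau$,

$$D_k:=\sum_i\rho_i(1-\lambda_i)\lambda_i^k(2q_i-1)=m'\lambda_*^k\int(1-\lambda)(1-\lambda^k)\,d(\xi_1-\xi_0)=m'\lambda_*^k\sum_{j=1}^kd_j .$$

In particular, $D_0=0$. The total trap mass is at most $1/5+3m$, and $\tau J\le4m$. So (16) holds.

Between the two models, $f_s(k)$ differs by $\pm D_{k-1}$, and $f_{ss}(k)$ differs by $\pm(D_{k-1}-D_k)$. The values $f_{AB}(k)=f_{BA}(k)$ agree. Lemma 3 and $\sigma\ge\tau$ give

$$|D_k|\le\frac m{M\tau},\qquad|D_{k-1}-D_k|\le\frac m{\sigma M\tau}+\frac m{M\tau^2}\le\frac{2m}{M\tau^2}.$$

So (17) holds.

Supply the trial functions $u_0$ and $u_1$ that equal 0 and 1 on $D$, repeating one if more are required. In model $i$,

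$$\mathrm{MSE}(u_i)\le m'+\gamma m/4\le m,\qquad\mathrm{MSE}(u_{1-i})\ge m'd_0\sigma .$$

A factor below $(1-\gamma)d_0\sigma$ would require selecting $u_i$ in model $i$, which Sections E.1 and E.2 exclude. Since $\gamma$ is arbitrary, $Q\ge(1-o(1))\sigma/\tau_*$. This completes the proof of (11). ∎

### E.5 Dynamics without detailed balance

Let model 0 have the single trap $(\rho,\lambda,q)=(4m,\,1-1/\tau,\,1/2)$. Its three states are determined by their labels.

In model 1, a state in $D$ records the origin $s\in\{A,B\}$ of the current run and its length so far, capped at $\tau$. The probabilities of entering and leaving $D$ are unchanged. Runs shorter than $\tau$ end in $A$ or $B$ with equal probability. Runs of length at least $\tau$ end in the state opposite to their origin.

A run with both ends visible in $X_{[0,\tau]}$ is shorter than $\tau$. By the symmetry between $A$ and $B$, a run whose origin is not visible ends in either state with equal probability, whatever its length. The label sequences therefore have the same law in both models. The flux out of $A$ is $2m/\tau$, so

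$$\Phi_1-\Phi_0=\frac{2m}\tau\cdot\frac{\lambda^{\tau-1}}2\ge\frac m{e\tau}.$$

Any trial functions on model 0 are functions of the label. They transfer to model 1 with the same value of $\mathcal F$. If the infimum of $\mathcal F$ in model 1 is $\Phi_1$, its infimum in model 0 is therefore at least $\Phi_1>\Phi_0$. This proves Theorem 3(b).

For Theorem 3(c), take $u=1/2$ on $D$. In both models, its mean squared distance from each of $q$ and $q^\dagger$ is at most $\mu(D)/4=m$. Condition (7) holds in both, because here it depends only on the law of the labels. Section E.1 now gives $W\ge\Phi_1-\Phi_0\ge m/(e\tau)$ for every $N$. ∎
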